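\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[round]{natbib}
\usepackage[margin=2.2cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\E}{\mathbb E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cE}{\mathcal E}
\newcommand{\hG}{\widehat\Gamma}
\newcommand{\hb}{\widehat\beta}

\title{Minimax Rates for Each Block in Partition-Based\\ Functional Ridge Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately each block of coefficient functions can be estimated when the predictors of a functional linear model are split into a relevant block and a nuisance block. Up to absolute constants, the minimax risk of a block equals its risk when the other block is known, plus an explicit confounding term that is the same for both. The formula holds for every sample size, number of predictors and noise level, and allows each coefficient function its own size and smoothness. It remains sharp as the largest canonical correlation $\rho$ between the blocks tends to one. With a fixed number of predictors, the rate for block $\ell$ is $n^{-a_\ell}+\{n(1-\rho^2)\}^{-\max(a_1,a_2)}$, where $n^{-a_\ell}$ is the rate for that block alone. For fixed $\rho<1$, this improves the rate $n^{-2s/(4s+1)}$ of Ashraf, Shah and Javed to $n^{-(2s+1)/(2s+2)}$, with no smoothness required of the nuisance functions. Ridge estimators with explicit penalties attain the formula. We also give a validation rule that adapts to unknown smoothness and collinearity, and show that not knowing the covariance operator can cost a power of $n$.
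\end{abstract}

\section{Introduction}

A linear regression is used both to predict a response and to attribute it to groups of predictors. Strong correlation between the groups does little harm to the first task, but can make the second impossible. The distinction matters when the predictors are curves, such as temperature records from neighbouring stations, which are often numerous and nearly collinear. We study it in the scalar-on-function model
\begin{equation}\label{eq:model}
y_i=\sum_{j=1}^p\int_0^1 z_{ij}(t)\beta_j(t)\,dt+\varepsilon_i,\qquad i=1,\dots,n,
\end{equation}
with the $p$ predictors divided into a relevant block and a nuisance block.

Prediction in this model is well understood. For one predictor and a coefficient function of smoothness $s$, \citet{cardot} obtained the rate $n^{-2s/(4s+1)}$. \citet{crambes} found the optimal rate $n^{-(2s+2q+1)/(2s+2q+2)}$, where $q$ describes the decay of the covariance eigenvalues, and \citet{cai} gave a version for reproducing kernel spaces. Later work covers discretely observed curves \citep{yan} and many predictors under exact sparsity and an irrepresentable condition \citep{guo}. These rates concern the whole regression function. \citet{ashraf} proposed a separate ridge penalty for each block. Their Theorem~3 states the rate $n^{-2s/(4s+1)}$ for the relevant block, for a fixed number of predictors and a well-conditioned design matrix.

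The closest results on a single block come from additive models. Undersmoothing a nuisance component is an idea that goes back at least to \citet{rice}. \citet{horowitz}, \citet{geer} and \citet{gregory} give conditions under which one component is estimated as well as if the others were known. \citet{wahl} proves nonasymptotic upper bounds for sieve estimators in terms of the minimal angle between the components, which is also our measure of collinearity. For a fixed design, the semidefinite program of \citet{juditsky} evaluates the minimax risk of a block within a logarithmic factor. To our knowledge, no earlier result gives matching upper and lower bounds in the angle, the number of predictors and the sizes of both blocks.

Our main result, Theorem~\ref{thm:main}, gives such bounds with absolute constants and no logarithmic loss. It identifies when the nuisance block should be dropped, when it should be kept with almost no penalty, and when it should be estimated first and subtracted. It also gives a necessary and sufficient condition for the nuisance block to be harmless. The upper bounds rest on a dimension-free operator inequality for the expected inverse of a regularized sample covariance, which we derive from the leave-one-out method of \citet{mourtada}.

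Section~2 defines the estimators. Section~3 states the conditions and the rates, and Section~4 treats computation and data-driven tuning. Section~5 concludes. The proofs are in the Appendix.

\section{Model Specification and Ridge Estimators}

Let $H=L^2[0,1]^p$. We observe independent copies $(z_i,y_i)$ of $(Z,Y)$, where $Z=(Z_1,\dots,Z_p)\in H$ and $Y=\ip Z\beta+\varepsilon$. The curves are fully observed. Put
\[
\Gamma=\E(Z\otimes Z),\qquad \hG=\frac1n\sum_{i=1}^n z_i\otimes z_i,\qquad
\|f\|_\Gamma^2=\ip f{\Gamma f},\qquad \|f\|_n^2=\ip f{\hG f}.
\]
As in \citet{ashraf}, errors are measured in the prediction norm $\|\cdot\|_\Gamma$. The indices are partitioned into given nonempty sets $J_1$ (relevant) and $J_2$ (nuisance). We write $f_{(\ell)}$ for $f$ with all coordinates outside $J_\ell$ set to zero, $\Gamma_{(\ell)}=\E(Z_{(\ell)}\otimes Z_{(\ell)})$, and $\ell'=3-\ell$. The symbol $\preceq$ is the order on self-adjoint operators. The letters $c,C$ denote positive absolute constants.

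A \emph{penalty} is a nonrandom bounded self-adjoint operator $D$ with $D\succeq\epsilon I$ for some $\epsilon>0$. We keep the names used by \citet{ashraf}, although our penalties differ from theirs. The \emph{full model} estimator (FRFM) is
\begin{equation}\label{eq:frfm}
\hb^{D}=\argmin_{b\in H}\Big\{\frac1n\sum_{i=1}^n(y_i-\ip{z_i}b)^2+\ip b{Db}\Big\}
=(\hG+D)^{-1}\frac1n\sum_{i=1}^ny_iz_i .
\end{equation}
The \emph{sub-model} estimator (FRSM) of block $\ell$ with offset $g=g_{(\ell')}$, written $\hb^{D,g}_{(\ell)}$, is \eqref{eq:frfm} computed from the predictors in $J_\ell$ alone and the responses $y_i-\ip{z_i}g$. Here $D$ acts on block $\ell$ only. The choice $g=0$ drops the other block. Finally, the \emph{two-step} estimator of block $\ell$ takes $g$ to be block $\ell'$ of an FRFM fitted to half of the sample, and fits the FRSM with this offset to the other half.

\section{Theoretical Properties of the Block Estimators}

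\subsection{Regularity conditions}

Fix an orthonormal basis $(\psi_k)_{k\ge1}$ of $L^2[0,1]$. Let $\Pi_k$ project onto its first $k$ elements, with $\Pi_0=0$. The parameters below are $r_j>0$, $s_j,q_j\ge0$, $\sigma>0$ and $\Delta\in(0,1]$. All of them, and $p$, may depend on $n$.

\begin{enumerate}[label=(C\arabic*),leftmargin=*]
\item \textbf{Size and smoothness of the coefficients.} For all $j$ and $k\ge0$,
$\|\beta_j-\Pi_k\beta_j\|\le r_j(k+1)^{-s_j}$.
\item \textbf{Covariates.} For all $j$, $\|Z_j\|\le1$ almost surely, and the ordered eigenvalues of $\E(Z_j\otimes Z_j)$ satisfy $\sum_{l>k}\gamma_{jl}\le(k+1)^{-2q_j}$ for $k\ge0$.
\item \textbf{Collinearity between the blocks.} For all $f\in H$,
\[
|\ip{f_{(1)}}{\Gamma f_{(2)}}|\le\rho\,\|f_{(1)}\|_\Gamma\|f_{(2)}\|_\Gamma,\qquad \rho=\sqrt{1-\Delta}.
\]
\item \textbf{Errors.} $\E(\varepsilon\mid Z)=0$ and $\E(\varepsilon^2\mid Z)\le\sigma^2$.
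\end{enumerate}

When $s_j=q_j=0$, conditions (C1) and (C2) say only that $\|\beta_j\|\le r_j$ and $\|Z_j\|\le1$. Dependence within a block is unrestricted. Minimizing $\|f\|_\Gamma^2$ over multiples of $f_{(\ell')}$ shows that, for either $\ell$, (C3) is equivalent to
\begin{equation}\label{eq:angle}
\Gamma\succeq\Delta\,\Gamma_{(\ell)} .
\end{equation}
Thus $1/\Delta$ is a variance inflation factor for the partition.

Condition (C3) replaces assumption (A7) of \citet{ashraf}, which bounds all eigenvalues of the normalized design Gram matrix away from zero and infinity. A matrix with condition number $\kappa$ satisfies \eqref{eq:angle} with $\Delta=1/\kappa$. Unlike (A7), however, (C3) lets the eigenvalues tend to zero, as they must for bounded curves expanded in a growing orthonormal basis.

\subsection{Risk bounds for a given penalty}

The first result applies to each design distribution separately.

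\begin{theorem}[Risk of FRFM and FRSM]\label{thm:ridge}
Assume (C4), and let $D$ be a penalty with $\ip Z{D^{-1}Z}\le n$ almost surely.
\begin{enumerate}[label=(\roman*)]
\item For the whole coefficient vector,
\[
\E\|\hb^D-\beta\|_\Gamma^2\le\ip\beta{D\beta}+\frac{5\sigma^2}n\tr\{\Gamma(\Gamma+D)^{-1}\}.
\]
\item If (C3) holds, then for $\ell=1,2$,
\[
\E\|\hb^D_{(\ell)}-\beta_{(\ell)}\|_\Gamma^2\le\frac{\ip\beta{D\beta}}\Delta+\frac{5\sigma^2}n\tr\{\Gamma_{(\ell)}(\Delta\Gamma_{(\ell)}+D)^{-1}\}.
\]
\item Suppose instead that $D$ acts on block $\ell$, that $\ip{Z_{(\ell)}}{D^{-1}Z_{(\ell)}}\le n$ almost surely, and that $g$ is independent of the sample. Then
\[
\E\|\hb^{D,g}_{(\ell)}-\beta_{(\ell)}\|_\Gamma^2\le2\ip{\beta_{(\ell)}}{D\beta_{(\ell)}}+\frac{10\sigma^2}n\tr\{\Gamma_{(\ell)}(\Gamma_{(\ell)}+D)^{-1}\}+18\E\|g-\beta_{(\ell')}\|_\Gamma^2 .
\]
\end{enumerate}
\end{theorem}

Up to constants, part (i) is due to \citet{mourtada}. The point of part (ii) is that, for a block-diagonal penalty, the effective dimension of the other block does not enter the variance term.

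\subsection{Minimax rates}

For a real number $m>0$, which plays the role of a sample size, define
\[
u_j(m)=\frac{r_j\sqrt m}\sigma,\qquad
d_j(m)=\min\big\{u_j(m),\,u_j(m)^{1/(s_j+q_j+1)}\big\},\qquad
V_\ell(m)=\frac{\sigma^2}m\sum_{j\in J_\ell}d_j(m).
\]
One can read $d_j(m)$ as the degrees of freedom spent on predictor $j$. We call the predictor \emph{strong} if $u_j(m)\ge1$ and \emph{weak} otherwise. Let $B_\ell=\sum_{j\in J_\ell}r_j$ and $B=B_1+B_2$. The \emph{oracle term} of block $\ell$ and the \emph{confounding term} are
\begin{align}
\cE_\ell&=\min\Big\{B_\ell^2,\ V_\ell(n)+\frac{B_\ell^2}n\Big\},\label{eq:oracle}\\
\Xi&=\min\Big\{B_1^2,\ B_2^2,\ V_1(n\Delta)+\frac{B^2}{n\Delta},\ V_2(n\Delta)+\frac{B^2}{n\Delta}\Big\}.\label{eq:xi}
\end{align}
The minimax risks are
\[
R_\ell=\inf_{\hb}\sup\E\|\hb_{(\ell)}-\beta_{(\ell)}\|_\Gamma^2,\qquad
R=\inf_{\hb}\sup\E\|\hb-\beta\|_\Gamma^2 .
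\]
The infima are over all estimators, and the suprema are over all $\beta$ and all laws of $(Z,\varepsilon)$ satisfying (C1)--(C4).

\begin{theorem}[Minimax risk of each block]\label{thm:main}
There are absolute constants $c,C>0$ such that, for all $n\ge2$, $0<\Delta\le1/2$, $p$, $\sigma$, $(r_j,s_j,q_j)_{j\le p}$ and all partitions,
\[
c\,(\cE_\ell+\Xi)\le R_\ell\le C\,(\cE_\ell+\Xi),\quad\ell=1,2,
\qquad\text{and}\qquad c\,(\cE_1+\cE_2)\le R\le C\,(\cE_1+\cE_2).
\]
If $\beta_{(\ell')}$ is known, the minimax risk of block $\ell$ lies between $c\,\cE_\ell$ and $C\cE_\ell$. The upper bounds hold for all $\Delta\le1$. The lower bounds hold already for centred covariates and independent $N(0,\sigma^2)$ errors.
\end{theorem}

The estimators that attain these bounds are explicit. With $k_j=\lceil d_j(m)\rceil$, set
\begin{equation}\label{eq:pen}
P_j(m)=\begin{cases}k_j^{-2q_j-1}(I-\Pi_{k_j})&\text{if $j$ is strong},\\ u_j(m)^{-1}I&\text{if $j$ is weak}.\end{cases}
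\end{equation}
Let $P_{(\ell)}(m)$ act as $P_j(m)$ on each coordinate $j\in J_\ell$ and as zero elsewhere. Let $D^0$ multiply coordinate $j$ by $B/(nr_j)$, and let $D^0_\ell$ multiply coordinate $j\in J_\ell$ by $B_\ell/(nr_j)$. When block $\ell$ is the target, we use
\begin{equation}\label{eq:tuning}
D=D^0+\Delta P_{(\ell)}(n\Delta)\quad\text{for FRFM},\qquad
D=D^0_\ell+P_{(\ell)}(n)\quad\text{for FRSM},
\end{equation}
where $n$ is the size of the sample being fitted. For the relevant block, the zero estimator suffices if $\cE_1=B_1^2$. Otherwise the four entries of \eqref{eq:xi} correspond, in order, to the zero estimator, FRSM with $g=0$, FRFM, and the two-step estimator. The smallest entry determines which to use.

In \eqref{eq:tuning}, the FRFM for the relevant block puts no roughness penalty on the nuisance block. This is the opposite of the prescription $\lambda_2\ge\lambda_1$, $\lambda_2\to\infty$ of \citet{ashraf}. The reason is that shrinkage bias in one block passes into the other through their correlation.

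\begin{corollary}[Fixed and growing numbers of predictors]\label{cor:rates}
Let $\Delta\le1/2$.
\begin{enumerate}[label=(\roman*)]
\item Fix $p$, $\sigma$ and all $r_j,s_j,q_j$. Put $\alpha_\ell=\min_{j\in J_\ell}(s_j+q_j)$ and $a_\ell=(2\alpha_\ell+1)/(2\alpha_\ell+2)$. Uniformly over $\Delta\ge1/n$,
\begin{equation}\label{eq:fixedp}
R_\ell\asymp n^{-a_\ell}+(n\Delta)^{-\max(a_1,a_2)}.
\end{equation}
\item Fix only $\Delta$. Uniformly over all other parameters,
\[
R_1\asymp\cE_1+\min\{B_1^2,\ B_2^2/n\}.
\]
Hence, if $\cE_1=o(B_1^2)$, the relevant block can be estimated at its oracle rate if and only if $B_2^2=O(n\cE_1)$.
\end{enumerate}
\end{corollary}

By (i), the smoother block behaves as if the sample size were $n\Delta$. The rougher block, say block~1, keeps its oracle rate as long as $\Delta\gtrsim n^{-(1-a_1/a_2)}$, even though the variance inflation factor may grow like a power of $n$. For fixed $\Delta$, with $s_j=s$ and $q_j=0$ on $J_1$, the rate for the relevant block is $n^{-(2s+1)/(2s+2)}$. For every $s>0$ this is faster than $n^{-1/2}$, whereas $n^{-2s/(4s+1)}$ is slower.

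By (ii), at a fixed level of collinearity the nuisance block matters only through its total size $B_2$. For example, take $\sigma=1$, $p_1$ relevant functions of radius one and common exponent $a_1$, and $p_2$ nuisance functions of radius $r$. Then, for all $p_1$, $p_2$ and $r$,
\[
R_1\asymp p_1n^{-a_1}+p_1^2/n+\min\{p_1^2,\ (p_2r)^2/n\}.
\]

\begin{remark}[H\"older classes]
Let $(\psi_k)$ be the wavelet basis of \citet{cohen}, ordered by level and of regularity greater than $\max_js_j$. A H\"older ball of order $s_j$ then satisfies (C1), with $r_j$ proportional to its radius. Conversely, $\sum_{l\le k}c_l\psi_l$ has supremum norm $O(k^{1/2}\max|c_l|)$ and H\"older norm $O(k^{s_j+1/2}\max|c_l|)$. So the covariates and coefficients in Lemma~\ref{lem:embed}, which are the only ones used in the lower bound, have supremum norm $O(1)$ and H\"older norm $O(r_j)$. Theorem~\ref{thm:main} therefore also holds for the H\"older balls and uniformly bounded covariates of \citet{ashraf}, with constants depending on the basis and the smoothness.
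\end{remark}

\subsection{Bounded regression functions}

Our lower bound for the term $B^2/(n\Delta)$ uses a regression function that takes rare values of order $B$. It is natural to ask whether this term disappears when the regression function stays bounded as $B$ grows, as in assumption (A5) of \citet{ashraf}. The answer depends on whether $\Gamma$ is known.

\begin{theorem}[Cost of an unknown covariance]\label{thm:unknown}
Let $p=2$, $J_\ell=\{\ell\}$, $r_1=1$ and $s_2=q_2=0$. In addition to (C1)--(C4), require $|\ip Z\beta|\le1$ almost surely.
\begin{enumerate}[label=(\roman*)]
\item If $\Gamma$ is known, there is an estimator of $\beta_{(1)}$ whose risk is at most $8V_1(n\Delta)$, computed with $\sigma^2+1$ in place of $\sigma^2$. This bound does not depend on $r_2$.
\item If $\Gamma$ is unknown, $n\ge2$, $\Delta\le1/4$ and $n\Delta\ge C\log n$, every estimator of $\beta_{(1)}$ has maximal risk at least
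\[
\frac c{(\log n)^4}\min\Big\{1,\frac{r_2^2}{n\Delta}\Big\}.
\]
\end{enumerate}
\end{theorem}

For $r_2=\sqrt n$ and fixed $\Delta$ and $\sigma$, the risk is $O(n^{-a_1})$ when $\Gamma$ is known, and at least $c(\log n)^{-4}$ when it is not.

\section{Computational Details and Parameter Selection}

\subsection{Computation}

The estimator \eqref{eq:frfm} equals $\sum_iw_iD^{-1}z_i$, where $w=(\mathbf K+nI)^{-1}\mathbf y$ and $\mathbf K_{ii'}=\ip{z_i}{D^{-1}z_{i'}}$. The penalties \eqref{eq:tuning} are diagonal in the basis $(\psi_k)$ and take at most two values per predictor. Each fit therefore needs one $n\times n$ linear system and no truncation of the basis.

\subsection{Validation for a single block}

Ordinary and generalized cross-validation estimate the prediction error of the whole model, so they barely react to signal assigned to the wrong block. We compare candidates with a lightly penalized pilot estimate instead. The use of an undersmoothed pilot is related to the presmoothing step of \citet{gregory}.

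Let $\hb^1,\dots,\hb^M$ be any estimators of $\beta_{(\ell)}$, supported on block $\ell$. On an independent validation sample of size $n$, proceed as follows.
\begin{enumerate}
\item Compute the pilot $\widetilde\beta=\hb^D$ with $D=28\log(2n)\,D^0$.
\item Let $b^m$ be a point closest to $\hb^m$ in $\|\cdot\|_n$ among all $b=b_{(\ell)}$ with $\|b_j\|\le r_j$ for $j\in J_\ell$. If there are several, take the one of least norm.
\item Return $b^{\widehat m}$, where $\widehat m$ minimizes $\|b^m-\widetilde\beta_{(\ell)}\|_n$.
\end{enumerate}
The rule uses the radii $r_j$, but not $\Delta$, $\sigma$, $s_j$ or $q_j$.

\begin{theorem}[Oracle inequality for one block]\label{thm:select}
Under (C1)--(C3), with $N(0,\sigma^2)$ errors independent of $Z$,
\[
\E\|b^{\widehat m}-\beta_{(\ell)}\|_\Gamma^2\le C\Big\{\min_{m\le M}\E\|\hb^m-\beta_{(\ell)}\|_\Gamma^2+\frac{B^2\log(2n)+\sigma^2\log(2M)}{n\Delta}\Big\}.
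\]
\end{theorem}

\begin{corollary}[Adaptation]\label{cor:adapt}
In the setting of Corollary~\ref{cor:rates}(i) with Gaussian errors, there is an estimator that uses only the partition and the radii and attains the rate \eqref{eq:fixedp} for both blocks, whenever $n\Delta\ge n^\eta$ for some fixed $\eta>0$. If $\beta_{(2)}=0$, its risk for the nuisance block is $O(\log n/(n\Delta))$.
\end{corollary}

\section{Conclusions}

The minimax risk of a block in a partitioned functional linear model is the sum of an oracle term and a confounding term, and at most two ridge fits attain it up to an absolute constant. The better strategy depends on which block is simpler at the reduced sample size $n\Delta$. That block should be estimated first, with the other block penalized as lightly as stability allows.

Some questions remain. The lower bounds are worst cases over the designs allowed by (C2) and (C3), and smaller rates may be possible for Gaussian designs or nearly uncorrelated blocks. Theorem~\ref{thm:unknown} leaves a logarithmic gap. We have also taken the partition and the radii as given, and the curves as fully observed.

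\appendix

\section{Proofs of Theorems~\ref{thm:ridge} and~\ref{thm:main}}

\subsection{Preliminary lemmas}

Parts (a) and (c) of the first lemma use the exchangeability argument of \citet{mourtada}. Part (b) reverses the operator Jensen inequality $\E S^{-1}\succeq(\E S)^{-1}$ up to a constant, and this is what lets us treat one block at a time. The gap in that inequality has been studied for sketching matrices by \citet{derezinski}.

\begin{lemma}[Expected inverse]\label{lem:loo}
Let $(x_i,e_i)$, $0\le i\le n$, be i.i.d., with $x_i$ in the unit ball of a separable Hilbert space and $e_i$ real. Put $S=I+\sum_{i=1}^nx_i\otimes x_i$ and $T=n\E(x_0\otimes x_0)$. Then
\begin{enumerate}[label=(\alph*)]
\item $\E\|T^{1/2}S^{-1}v\|^2\le\min\{\|v\|^2,\ 4\E\ip v{S^{-1}v}\}$ for every fixed $v$;
\item $\E S^{-1}\preceq5(I+T)^{-1}$;
\item $\E\ip{x_0}{S^{-1}\sum_{i=1}^ne_ix_i}^2\le9\E e_0^2$.
\end{enumerate}
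\end{lemma}

\begin{proof}
Let $S_+=S+x_0\otimes x_0$ and $h=\ip{x_0}{S^{-1}x_0}\in[0,1]$. Since $S_+S^{-1}x_0=(1+h)x_0$,
\begin{equation}\label{eq:sm}
S^{-1}x_0=(1+h)S_+^{-1}x_0 .
\end{equation}

(a) By independence, \eqref{eq:sm} and exchangeability,
\[
\E\|T^{1/2}S^{-1}v\|^2=n\E\ip{x_0}{S^{-1}v}^2\le4n\E\ip{x_0}{S_+^{-1}v}^2=\frac{4n}{n+1}\E\ip v{S_+^{-2}(S_+-I)v}.
\]
Now use $(t-1)/t^2\le\min\{1/4,1/t\}$ for $t\ge1$, and $S_+^{-1}\preceq S^{-1}$.

(b) Put $\mu=\E\ip v{S^{-1}v}$. By (a) and $S^{-2}\preceq S^{-1}$, we have $\E\|(I+T)^{1/2}S^{-1}v\|^2\le5\mu$. The Cauchy--Schwarz inequality gives
\[
\mu=\E\ip{(I+T)^{-1/2}v}{(I+T)^{1/2}S^{-1}v}\le\|(I+T)^{-1/2}v\|\sqrt{5\mu}.
\]
Hence $\mu\le5\ip v{(I+T)^{-1}v}$.

(c) Let $w=S_+^{-1}\sum_{i=0}^ne_ix_i$. By \eqref{eq:sm}, the inner product in (c) equals $(1+h)\ip{x_0}w-he_0$. A ridge hat matrix is a contraction, so $\sum_{i=0}^n\ip{x_i}w^2\le\sum_{i=0}^ne_i^2$. Exchangeability gives $\E\ip{x_0}w^2\le\E e_0^2$, and Minkowski's inequality finishes the proof.
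\end{proof}

\begin{lemma}[Penalty and degrees of freedom]\label{lem:df}
Assume (C1) and (C2), and let $m>0$. Then $\ip{\beta_j}{P_j(m)\beta_j}\le\sigma^2d_j(m)/m$. Moreover, let $J$ be any set of indices, $\Gamma_J$ the second moment operator of $(Z_j)_{j\in J}$, and $P=\operatorname{diag}(P_j(m))_{j\in J}$. If $A\succeq P+\epsilon I$ with $\epsilon>0$, then
\[
\tr\{\Gamma_J(\Gamma_J+A)^{-1}\}\le6\sum_{j\in J}d_j(m).
\]
\end{lemma}

\begin{proof}
We omit the argument $m$. For a strong predictor, $r_j^2=(\sigma^2/m)d_j^{2s_j+2q_j+2}$ and $d_j\le k_j\le2d_j$. So the penalty is at most $r_j^2k_j^{-2s_j-2q_j-1}\le\sigma^2d_j/m$. For a weak predictor it is at most $r_j^2/u_j=\sigma^2d_j/m$.

The trace decreases in $A$, so we may take $A=P+\epsilon I$. It equals $\tr\{T(T+I)^{-1}\}$ with $T=A^{-1/2}\Gamma_JA^{-1/2}$. For strong $j$, let $F_j$ be spanned by $\psi_1,\dots,\psi_{k_j}$ and the $k_j$ leading eigenfunctions of $\E(Z_j\otimes Z_j)$. For weak $j$, let $F_j=\{0\}$. Put $F=\bigoplus_{j\in J}F_j$, and let $Z_j^\perp$ be the projection of $Z_j$ onto $F_j^\perp$. Bound $T(T+I)^{-1}$ by $I$ on $A^{-1/2}F$ and by $T$ on its orthogonal complement. This gives
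\[
\tr\{T(T+I)^{-1}\}\le\sum_{j\in J}\Big[\dim F_j+\E\ip{Z_j^\perp}{(P_j+\epsilon I)^{-1}Z_j^\perp}\Big].
\]
For strong $j$ we have $\Pi_{k_j}Z_j^\perp=0$ and $\E\|Z_j^\perp\|^2\le k_j^{-2q_j}$, so the bracket is at most $3k_j\le6d_j$. For weak $j$ it is at most $u_j=d_j$.
\end{proof}

The next lemma places an ordinary linear regression inside a block.

\begin{lemma}[Embedding]\label{lem:embed}
Say that block $\ell$ \emph{carries} $(K,\delta)$ if there are linear maps $\mathsf z_\ell,\mathsf b_\ell$ from $\mathbb R^K$ into that block such that
\begin{itemize}
\item $\ip{\mathsf z_\ell\xi}{\mathsf b_\ell\theta}=\xi^\top\theta$ for all $\xi,\theta\in\mathbb R^K$;
\item $\mathsf z_\ell\xi$ satisfies (C2) for every random vector $\xi\in[-1,1]^K$;
\item $\mathsf b_\ell\theta$ satisfies (C1) for every $\theta\in[-\delta,\delta]^K$.
\end{itemize}
Block $\ell$ carries $(1,B_\ell)$. If $\delta=\sigma/\sqrt m\le B_\ell$, there is an integer $K_\ell\ge1$ with $K_\ell\delta^2\ge V_\ell(m)/3$ such that the block carries $(K,\delta)$ for all $K\le K_\ell$.
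\end{lemma}

\begin{proof}
A group $G$ of predictors, with $r_G=\sum_{j\in G}r_j$, carries $(1,r_G)$ through $Z_j=\xi\psi_1$ and $\beta_j=\theta(r_j/r_G)\psi_1$. Taking $G=J_\ell$ proves the first claim.

For a strong predictor $j$, put $k=\lfloor d_j\rfloor\ge d_j/2$ and
\[
Z_j=k^{-q_j-1/2}\sum_{l\le k}\xi_l\psi_l,\qquad\beta_j=k^{q_j+1/2}\sum_{l\le k}\theta_l\psi_l .
\]
Both lie in the range of $\Pi_k$, with $\|Z_j\|\le k^{-q_j}$ and $\|\beta_j\|\le k^{q_j+1}\delta\le r_jk^{-s_j}$. So (C1) and (C2) hold, and this predictor carries $(k,\delta)$.

Collect the weak predictors greedily into groups with $\sum_{j\in G}u_j\in[1,2)$, leaving a remainder whose sum is below one. Each group has $r_G\ge\delta$ and so carries $(1,\delta)$. Set the remainder to zero, and let $K_\ell$ be the total number of coordinates obtained. Since $B_\ell\ge\delta$, we have $K_\ell\ge1$. Hence $\sum_{j\in J_\ell}d_j\le2K_\ell+1\le3K_\ell$. For $K<K_\ell$, set the unused coordinates to zero.
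\end{proof}

\subsection{Proof of Theorem~\ref{thm:ridge} (risk of FRFM and FRSM)}

Apply Lemma~\ref{lem:loo} with $x_i=(nD)^{-1/2}z_i$. Then $(\hG+D)^{-1}=D^{-1/2}S^{-1}D^{-1/2}$ and $T=D^{-1/2}\Gamma D^{-1/2}$. Write $\hb^D-\beta=a+\zeta$, where
\begin{equation}\label{eq:decomp}
a=-(\hG+D)^{-1}D\beta,\qquad\zeta=(\hG+D)^{-1}\frac1n\sum_i\varepsilon_iz_i .
\end{equation}
Part (a) of the lemma, with $v=D^{1/2}\beta$, gives $\E\|a\|_\Gamma^2\le\ip\beta{D\beta}$. Given the covariates, $\zeta$ has mean zero and covariance at most
\begin{equation}\label{eq:cov}
\frac{\sigma^2}n(\hG+D)^{-1}\hG(\hG+D)^{-1}\preceq\frac{\sigma^2}n(\hG+D)^{-1}.
\end{equation}
The cross terms between $a$ and $\zeta$ therefore vanish in expectation, and part (b) gives
\[
\E(\zeta\otimes\zeta)\preceq\frac{5\sigma^2}n(\Gamma+D)^{-1}.
\]
Taking the trace against $\Gamma$ proves (i).

For (ii), inequality \eqref{eq:angle} gives $\|a_{(\ell)}\|_\Gamma^2\le\|a\|_\Gamma^2/\Delta$ and $(\Gamma+D)^{-1}\preceq(\Delta\Gamma_{(\ell)}+D)^{-1}$. Take the trace against $\Gamma_{(\ell)}$.

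For (iii), condition on $g$. The responses are $\ip{z_i}{\beta_{(\ell)}}+\varepsilon_i+e_i$, with $e_i=\ip{z_i}{\beta_{(\ell')}-g}$. The estimator is linear in the responses. Part (i), applied to block $\ell$ alone, bounds the error of the fit to the first two terms. By Lemma~\ref{lem:loo}(c), the fit to $(e_i)$ has expected squared $\Gamma$-norm at most $9\|g-\beta_{(\ell')}\|_\Gamma^2$. Combine the two using $(x+y)^2\le2x^2+2y^2$. \qed

\subsection{Proof of Theorem~\ref{thm:main} (upper bounds)}

By (C1) and (C2),
\[
\ip Z{(D^0)^{-1}Z}\le n\sum_j\frac{r_j}B=n,\qquad\ip\beta{D^0\beta}\le\frac{B^2}n,\qquad\|\beta_{(\ell)}\|_\Gamma\le B_\ell .
\]
The first two bounds also hold for $D_\ell^0$ on block $\ell$, with $B_\ell$ in place of $B$. So Theorem~\ref{thm:ridge} applies to the penalties \eqref{eq:tuning}. For FRFM, use
\[
\tr\{\Gamma_{(\ell)}(\Delta\Gamma_{(\ell)}+D)^{-1}\}=\Delta^{-1}\tr\{\Gamma_{(\ell)}(\Gamma_{(\ell)}+D/\Delta)^{-1}\}
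\]
and Lemma~\ref{lem:df} with $m=n\Delta$. For FRSM, use that lemma with $m=n$. We obtain
\begin{align}
\E\|\hb^D_{(\ell)}-\beta_{(\ell)}\|_\Gamma^2&\le31V_\ell(n\Delta)+\frac{B^2}{n\Delta},\label{eq:upF}\\
\E\|\hb^{D,g}_{(\ell)}-\beta_{(\ell)}\|_\Gamma^2&\le62V_\ell(n)+\frac{2B_\ell^2}n+18\E\|g-\beta_{(\ell')}\|_\Gamma^2.\label{eq:upS}
\end{align}

By symmetry let $\ell=1$. If $\cE_1=B_1^2$ or $\Xi=B_1^2$, the zero estimator has risk at most $\cE_1+\Xi$. Otherwise $\cE_1=V_1(n)+B_1^2/n$, and there are three cases.
\begin{itemize}
\item If $\Xi=B_2^2$, apply \eqref{eq:upS} with $g=0$.
\item If $\Xi=V_1(n\Delta)+B^2/(n\Delta)$, apply \eqref{eq:upF}.
\item If $\Xi=V_2(n\Delta)+B^2/(n\Delta)$, use the two-step estimator. Each half of the sample has size at least $n/3$. Since $d_j$ is increasing, $V_\ell(m')\le3V_\ell(m)$ for $m/3\le m'\le m$. Thus \eqref{eq:upF} for block~2 gives $\E\|g-\beta_{(2)}\|_\Gamma^2\le93\,\Xi$, and \eqref{eq:upS} gives the claim.
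\end{itemize}
If $\beta_{(2)}$ is known, use either zero or \eqref{eq:upS} with $g=\beta_{(2)}$.

It remains to bound $R$. If $\cE_\ell<B_\ell^2$ for both blocks, take $D=D^0+P_{(1)}(n)+P_{(2)}(n)$. Theorem~\ref{thm:ridge}(i) and Lemma~\ref{lem:df} bound the risk by $31\{V_1(n)+V_2(n)\}+B^2/n\le31(\cE_1+\cE_2)$. If instead, say, $\cE_2=B_2^2$, estimate block~2 by zero and block~1 as above. The risk is at most $C(\cE_1+\Xi+\cE_2)$, and $\Xi\le B_2^2=\cE_2$. \qed

\subsection{Proof of Theorem~\ref{thm:main} (lower bounds)}

Let the errors be independent $N(0,\sigma^2)$ variables, and by symmetry let $\ell=1$. We use two standard facts.

\emph{Assouad's lemma} \citep[Theorem~2.12]{tsybakov}. Suppose that laws are indexed by $\theta\in\{-h,h\}^K$, and that changing one coordinate gives Kullback--Leibler divergence at most one. Then every estimator has $\max_\theta\E|\widehat\theta-\theta|^2\ge Kh^2/7$.

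\emph{Two points.} Suppose that two laws agree on an event of probability at least $1/2$, and that their targets are at distance at least $2h$ in a common seminorm. Then one of the two squared risks is at least $h^2/2$. Indeed, the two losses always sum to at least $2h^2$.

If $Z_{(1)}=\mathsf z_1\xi$ with $\E\xi\xi^\top=I$, and $\beta_{(1)}=\mathsf b_1\theta$, then $\|\hb_{(1)}-\beta_{(1)}\|_\Gamma=|\mathsf z_1^*\hb_{(1)}-\theta|$. So Assouad's lemma applies to our loss. Throughout, $\zeta$ denotes a variable equal to $1$ and to $-1$ with probability $1/(4n)$ each, and to $0$ otherwise. Its $n$ sampled values all vanish with probability at least $1/2$.

\medskip\noindent\emph{Step 1: the oracle term.}
Take $Z_{(2)}=0$, so that (C3) holds, and put $\delta=\sigma/\sqrt n$. If $\delta\le B_1$, take $K=K_1$ from Lemma~\ref{lem:embed} and $h=\delta/2$. Otherwise take $K=1$ and $h=B_1/2$. Let $\xi$ consist of independent random signs. Changing one coordinate of $\theta\in\{-h,h\}^K$ gives divergence $2nh^2/\sigma^2\le1$. Hence $R_1\ge c\min\{B_1^2,V_1(n)\}$.

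Next use the embedding $(1,B_1)$ with $\xi=\zeta$ and $\theta=\pm B_1$. The two laws agree when all sampled $\zeta_i$ vanish, and the targets are at distance $2B_1/\sqrt{2n}$. Hence $R_1\ge B_1^2/(4n)$. For nonnegative numbers,
\begin{equation}\label{eq:min}
\min\{x,y+z\}\le\min\{x,y\}+\min\{x,z\},
\end{equation}
so $R_1\ge c\,\cE_1$. Because $Z_{(2)}=0$, the same bound holds for $R$, and it holds when $\beta_{(2)}$ is known. By symmetry, $R\ge c(\cE_1+\cE_2)$.

\medskip\noindent\emph{Step 2: confounding hidden by noise.}
Put $\delta=\sigma/\sqrt{n\Delta}$ and $B_-=\min(B_1,B_2)$. If $\delta\le B_-$, take $K=\min(K_1,K_2)$ from Lemma~\ref{lem:embed} with $m=n\Delta$, and $h=\delta/2$. Otherwise take $K=1$ and $h=B_-/2$. Let $(\xi_l,\xi_l')$, $l\le K$, be independent pairs of symmetric random signs with correlation $\rho$. Set
\[
Z_{(1)}=\mathsf z_1\xi,\qquad Z_{(2)}=\mathsf z_2\xi',\qquad\beta_{(1)}=\mathsf b_1\theta,\qquad\beta_{(2)}=-\mathsf b_2\theta .
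\]
Since $\E\xi\xi'^\top=\rho I$, (C3) holds. The regression function is $(\xi-\xi')^\top\theta$, and $\E(\xi_l-\xi_l')^2=2(1-\rho)\le2\Delta$. Changing one coordinate of $\theta\in\{-h,h\}^K$ therefore gives divergence at most $4n\Delta h^2/\sigma^2\le1$. Hence
\[
R_1\ge c\min\{B_-^2,\ V_1(n\Delta),\ V_2(n\Delta)\}.
\]

\medskip\noindent\emph{Step 3: confounding hidden by sampling.}
Put $B_+=\max(B_1,B_2)$, $w=B_+^2/(8n)$ and $h^2=\min\{B_-^2/4,\ w/(2\Delta)\}$. Let $\omega$ be a random sign independent of $\zeta$, and set
\[
U_-=h\omega,\qquad U_+=h\omega+B_+\zeta/2 .
\]
Then $|U_\pm|\le B_\pm$. Using the embeddings $(1,B_\pm)$, give the block of smaller total radius the score $U_-/B_-$ and the other block the score $U_+/B_+$. The squared correlation of the scores is $h^2/(h^2+w)$. Because $\Delta\le1/2$,
\[
1-\frac{h^2}{h^2+w}\ge\frac{2\Delta}{1+2\Delta}\ge\Delta,
\]
so (C3) holds. Compare the coefficient pairs $(-B_-,B_+)$ and $(B_-,-B_+)$. Their regression functions are $\pm B_+\zeta/2$, so the two laws agree when all sampled $\zeta_i$ vanish. In either block the targets are at distance at least $2h$. Since $B_+\ge B/2$,
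\[
R_1\ge h^2/2\ge c\min\{B_-^2,\ B^2/(n\Delta)\}.
\]
By \eqref{eq:min}, Steps 2 and 3 give $R_1\ge c\,\Xi$. Together with Step~1 this proves the lower bound. All the designs used are centred. \qed

\subsection{Proof of Corollary~\ref{cor:rates}}

In (i), $V_\ell(m)\asymp m^{-a_\ell}$ for $m\ge1$, the $B_\ell$ are fixed, and $a_\ell<1$. Substitute into \eqref{eq:oracle} and \eqref{eq:xi}. In (ii), $\Xi\ge\min\{B_1^2,B_2^2/n\}$ by inspection. Conversely, $V_1(n\Delta)\le V_1(n)/\Delta$ and $B^2\le2B_1^2+2B_2^2$, so \eqref{eq:min} gives $\Xi\le(2/\Delta)(\cE_1+\min\{B_1^2,B_2^2/n\})$. \qed

\section{Proof of Theorem~\ref{thm:unknown}}

\emph{(i)} Compute $P_{(1)}$ and $V_1$ with $\sigma^2+1$ in place of $\sigma^2$. The statistic $U=n^{-1}\sum_iy_iz_i$ has mean $\Gamma\beta$ and covariance at most $(\sigma^2+1)\Gamma/n$. Use block~1 of $(\Gamma+D)^{-1}U$, with $D=\epsilon I+\Delta P_{(1)}(n\Delta)$. The full vector has squared bias $\|(\Gamma+D)^{-1}D\beta\|_\Gamma^2\le\ip\beta{D\beta}$ and covariance at most $(\sigma^2+1)(\Gamma+D)^{-1}/n$. By \eqref{eq:angle} and Lemma~\ref{lem:df}, the risk of block~1 is at most $7V_1(n\Delta)+\epsilon(1+r_2^2)/\Delta$. Choose $\epsilon$ small enough.

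\medskip\noindent\emph{(ii)} We reduce the problem to estimating an unweighted mean of cell effects when the cell probabilities are unknown. We then use Poisson sampling and Chebyshev moment matching, as \citet{wu} do for support size estimation.

\emph{Weights.} Let $K=\lceil2\log_2n\rceil$ and $t=1/(12K)$. Let $x_0,\dots,x_K$ be the extremal points of the Chebyshev polynomial $T_K$ transported to $[t,tK^2]$. Let $w_i$ be the values at zero of their Lagrange basis polynomials. Then
\begin{equation}\label{eq:moments}
\sum_iw_i=1,\qquad\sum_iw_ix_i^k=0\quad(1\le k\le K).
\end{equation}
The signs of the $w_i$ alternate, as do the values $\pm1$ of the transported polynomial at the nodes. Therefore
\[
A:=\sum_i|w_i|=T_K\Big(\frac{K^2+1}{K^2-1}\Big)\le\Big(\frac{K+1}{K-1}\Big)^K\le9 .
\]

\emph{Priors.} Put $M=\lceil48n\Delta/K\rceil$, $N=MK^2$ and $a^2=\min\{1,r_2^2/M\}$. If the constant in $n\Delta\ge C\log n$ is large enough, then $n$ and $M$ exceed any prescribed constant, and $M\le48n\Delta\le12n$. Cells $l=0,\dots,N$ receive intensities $\lambda_l$ and effects $\mu_l$. We set $(\lambda_0,\mu_0)=(2n,0)$, and $(\lambda_l,\mu_l)=(t,0)$ for $l>M$. Under the prior $\pi_\pm$, independently for $1\le l\le M$,
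\[
(\lambda_l,\mu_l)=(x_i,\ \pm a\operatorname{sign}w_i)\quad\text{with probability }|w_i|/A .
\]
Let $\Lambda=\sum_l\lambda_l$, and let the cell $X$ equal $l$ with probability $\lambda_l/\Lambda$. With $\psi_0=0$ and $\bar\mu=N^{-1}\sum_{l=1}^N\mu_l$, define
\[
Z_1=\psi_1,\qquad Z_2=\psi_X-\frac1N\sum_{l=1}^N\psi_l,\qquad\beta_1=\bar\mu\psi_1,\qquad\beta_2=\sum_{l=1}^N\mu_l\psi_l .
\]
The errors are independent $N(0,\sigma^2)$ variables.

Then $\ip Z\beta=\mu_X\in[-1,1]$, and (C1) and (C2) hold. For any $f$, the values of $\ip Zf$ on cells $1,\dots,N$ have average $\ip{f_1}{\psi_1}$. Hence $\|f\|_\Gamma^2\ge(Nt/\Lambda)\|f_{(1)}\|_\Gamma^2$. Now $\Lambda\le2n+2Nt$ and $Nt\ge4n\Delta$, so $Nt/\Lambda\ge2\Delta/(1+4\Delta)\ge\Delta$. Thus (C3) holds for every draw from either prior.

The loss is $(\ip{\hb_1}{\psi_1}-\bar\mu)^2$. Under $\pi_\pm$, the quantity $K^2\bar\mu/a$ is an average of $M$ independent signs with mean $\pm1/A$. By Chebyshev's inequality,
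\begin{equation}\label{eq:sep}
\pi_\pm\{\pm\bar\mu\ge a/(18K^2)\}\ge0.9 .
\end{equation}

\emph{Indistinguishability.} Draw a Poisson$(\Lambda)$ number of observations. Under either prior the data in different cells are independent, and the ordered sample is a uniformly random permutation of these data. Only cells $1,\dots,M$ have different laws under the two priors. In such a cell, on the event that it contains $k$ observations, the two laws differ by the signed measure
\[
\frac1A\sum_iw_ie^{-x_i}\frac{x_i^k}{k!}\,\big\{N(a,\sigma^2)^{\otimes k}-N(-a,\sigma^2)^{\otimes k}\big\}.
\]
This is zero for $k=0$. For $k\ge1$, expand $e^{-x_i}$. By \eqref{eq:moments}, all terms of total degree at most $K$ vanish. Since $x_i\le K/12$, the total variation distance in one cell is at most
\[
\sum_{\nu>K}\frac{(K/6)^\nu}{\nu!}\le\sum_{\nu>K}(e/6)^\nu\le2^{-K}.
\]
The distance between the full samples is therefore at most $M2^{-K}\le12/n\le0.1$.

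Given an estimator, apply it to the first $n$ observations and choose between the priors by the sign of $\ip{\hb_1}{\psi_1}$. Decide arbitrarily if there are fewer than $n$ observations, which has probability at most $0.1$ because $\Lambda\ge2n$. Under one of the priors this test errs with probability at least $0.45$. By \eqref{eq:sep}, under that prior the estimator misses $\bar\mu$ by at least $a/(18K^2)$ with probability at least $1/4$. Its maximal risk is thus at least $ca^2/K^4$, which proves (ii). \qed

\section{Proofs of the Validation Results}

\subsection{Proof of Theorem~\ref{thm:select}}

We use the following Bernstein inequality. Let $X_i$ be independent, centred, self-adjoint Hilbert--Schmidt operators with $\|X_i\|\le b$. Suppose that $\sum_i\E X_i^2\preceq W$ and $\|W\|\le v$. Then, for $u\ge\sqrt v+b/3$,
\[
\mathbb P\Big(\Big\|\sum_iX_i\Big\|>u\Big)\le8\Big(1+\frac{\tr W}v\Big)\exp\Big(-\frac{u^2/2}{v+bu/3}\Big).
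\]
For matrices this is Theorem~7.3.1 of \citet{tropp}, after adding a rank-one term to $W$ so that its norm equals $v$. The operator case follows by increasing finite-rank compressions.

Put $L=28\log(2n)$, $D=LD^0$ and $v_i=(\Gamma+D)^{-1/2}z_i$. Then $\|v_i\|^2\le n/L$ and $\E(v_i\otimes v_i)\preceq I$. Apply the inequality to $X_i=\{v_i\otimes v_i-\E(v_i\otimes v_i)\}/n$, with $W=\E(v_1\otimes v_1)/L$, $b=v=1/L$ and $u=1/2$. The event
\[
\Omega=\big\{\tfrac12(\Gamma+D)\preceq\hG+D\preceq\tfrac32(\Gamma+D)\big\}
\]
fails with probability at most $8(1+n)(2n)^{-3}\le2/n^2$. The loss never exceeds $4B^2$, so $\Omega^c$ contributes at most $8B^2/n^2$.

Condition on the candidates and the validation covariates, and suppose that $\Omega$ holds. The points $b^m$ are then fixed. Let $G$ be the empirical version of $\Gamma_{(\ell)}$. Compressing the upper inequality in $\Omega$ to block $\ell$, and using \eqref{eq:angle} and the diagonal form of $D$, we get
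\begin{equation}\label{eq:emp}
G\preceq\frac3{2\Delta}(\Gamma+D)\preceq\frac3\Delta(\hG+D).
\end{equation}
Write $\widetilde\beta-\beta=a+\zeta$ as in \eqref{eq:decomp}. By \eqref{eq:emp},
\[
\|a_{(\ell)}\|_n^2\le\frac3\Delta\ip{D\beta}{(\hG+D)^{-1}D\beta}\le\frac3\Delta\ip\beta{D\beta}\le\frac{3LB^2}{n\Delta}.
\]
Also \eqref{eq:emp} gives $G^{1/2}(\hG+D)^{-1}G^{1/2}\preceq(3/\Delta)I$. So, by \eqref{eq:cov}, for every fixed $f=f_{(\ell)}$ with $\|f\|_n=1$, the variable $\ip{Gf}\zeta$ is centred Gaussian with variance at most $3\sigma^2/(n\Delta)$.

Fix $m$. Let $Q$ be the maximum of $|\ip{Gf}\zeta|$ over the directions $f=(b^{m'}-b^m)/\|b^{m'}-b^m\|_n$ with nonzero denominator, and put $Q=0$ if there are none. The conditional expectation of $Q^2$ is at most $C\sigma^2\log(2M)/(n\Delta)$. The definition of $\widehat m$ gives
\[
\|b^{\widehat m}-b^m\|_n^2\le2\ip{G(b^{\widehat m}-b^m)}{\widetilde\beta_{(\ell)}-b^m},
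\]
and therefore
\[
\|b^{\widehat m}-\beta_{(\ell)}\|_n\le3\|b^m-\beta_{(\ell)}\|_n+2\|a_{(\ell)}\|_n+2Q .
\]
The point $b^m$ is a projection onto a convex set containing $\beta_{(\ell)}$, so $\|b^m-\beta_{(\ell)}\|_n\le\|\hb^m-\beta_{(\ell)}\|_n$. By independence of the two samples, the right side has unconditional second moment $\E\|\hb^m-\beta_{(\ell)}\|_\Gamma^2$. Finally, on $\Omega$, the error $f=b^{\widehat m}-\beta_{(\ell)}$ satisfies
\[
\|f\|_\Gamma^2\le2\|f\|_n^2+2\ip f{Df}\le2\|f\|_n^2+8LB^2/n .
\]
Take expectations and minimize over $m$. \qed

\subsection{Proof of Corollary~\ref{cor:adapt}}

Reserve half of the sample for validation. From the other half, compute the zero estimator and all FRFM and two-step estimators in which each operator $\Delta P_j$ or $P_j$ in \eqref{eq:tuning} is replaced by some $2^{-i}(I-\Pi_k)$, with integers $0\le i,k\le n$ that may depend on $j$. Since $p$ is fixed, $\log M=O(\log n)$.

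For large $n$, every predictor is strong at each sample size that occurs in \eqref{eq:tuning}. Moreover $k_j\le n$, and each multiplier of $I-\Pi_{k_j}$ lies in $[2^{-n},1]$. Rounding the multipliers up to powers of two at most doubles the first bound of Lemma~\ref{lem:df} and preserves the second. By \eqref{eq:upF} and \eqref{eq:upS}, some candidate therefore attains \eqref{eq:fixedp}: an FRFM if $a_\ell\ge a_{\ell'}$, and a two-step estimator otherwise.

Apply Theorem~\ref{thm:select} to each block. Its remainder is $O(\log n/(n\Delta))$. This is $o((n\Delta)^{-\max(a_1,a_2)})$, because $\max(a_1,a_2)<1$ and $n\Delta\ge n^\eta$. If $\beta_{(2)}=0$, the zero candidate for that block has no error, and only the remainder is left. \qed

\end{document}
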